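# Minimax Rates in Dynamic Panel Logit Models with Markovian Feedback and Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a fixed effects dynamic panel logit model can be estimated when a $d$-dimensional continuous covariate follows an individual-specific first-order Markov feedback process. The fixed effects are bounded. The feedback densities are defined on the unit cube, are bounded away from zero, and lie in a Hölder ball of known order $s$. For every fixed number of periods $T\ge2$, the minimax risk of each coefficient is at least $N^{-2s/(4s+d)}$ up to logarithmic factors, even if the initial condition is independent of the heterogeneity. Uniform root-$N$ estimation is therefore impossible. With an unrestricted initial condition, the minimax exponent for state dependence is $s/(2s+2d)$ at $T=3$, $s/(2s+d)$ at $T=4$, and $2s/(4s+d)$ at every $T\ge8$. For $T=5,6,7$, our upper and lower bounds do not coincide. If the initial condition is independent of the heterogeneity and has a known density bounded above and away from zero, the exponent is $2s/(4s+d)$ for all coefficients and all $T\ge3$.

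**JEL Codes:** C14, C23, C25

**Keywords:** Dynamic Panel Logit, Feedback, Markov Process, Conditional Likelihood, Minimax Lower Bound.

## 1 Introduction

Prices, income and assets respond to past choices, and they are usually continuous. A researcher who wants to measure state dependence must separate it from this feedback and from permanent differences across individuals. This paper asks how precisely that can be done in a short panel.

Without feedback, the problem is well understood. Chamberlain (1985) removes the fixed effect from the dynamic logit model by conditioning. Honoré and Kyriazidou (2000) add continuous, strictly exogenous covariates by matching their values in two periods, which gives a nonparametric rate. Hahn (2001) studies the information bound. Kitazawa (2022) and Honoré and Weidner (2025) show that matching can be avoided, and their moment conditions deliver the root-$N$ rate.

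With unrestricted feedback, Bonhomme, Dano and Graham (2023) show that point identification of the slope on a binary covariate can fail at every panel length. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to feedback, and Bonhomme (2025) surveys the subject.

The closest work is Shin (2025), who studies a discrete covariate with an individual-specific Markov kernel and eliminates the kernel by conditioning on transition counts. The conditional likelihood identifies the state dependence parameter $\rho$ when $T\ge3$ (Proposition 1 there). If the initial condition is independent of the heterogeneity, it also identifies the slope $\beta$ when $T\ge2$ (Proposition 4 there). Shin suggests extending the argument to continuous covariates.

This paper determines how far such an extension can go. The paths that Shin compares contain repeated covariate values, which have probability zero for a continuous covariate. The history of the strictly exogenous case suggests that better moment conditions might avoid these ties. We prove that no procedure restores the root-$N$ rate uniformly, at any fixed panel length. For bounded fixed effects and $s$-smooth feedback densities on $[0,1]^d$ that are bounded away from zero, we obtain the following minimax rates, up to logarithmic factors.

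| Initial condition | Parameter and periods | Rate |
|---|---|---|
| Unrestricted | $\rho$, $T=3$ | $N^{-s/(2s+2d)}$ |
| Unrestricted | $\rho$, $T=4$ | $N^{-s/(2s+d)}$ |
| Unrestricted | $\rho$, every $T\ge8$ | $N^{-2s/(4s+d)}$ |
| Independent, known density (Assumption 2.5) | $\beta$, $T\ge2$; $\rho$, $T\ge3$ | $N^{-2s/(4s+d)}$ |

For a scalar covariate and $s=2$, the first three exponents are $1/3$, $2/5$ and $4/9$. A kernel version of Shin's comparison is rate optimal at $T=3$. Longer panels allow polynomially faster estimators, but periods beyond the eighth leave the exponent unchanged.

Several ingredients come from earlier work. The first step of our lower bound is a constructive version of the linear independence argument of Bonhomme, Dano and Graham (2023). The exchanges of path segments are the block switches of Diaconis and Freedman (1980). Our estimators use biases that are products of approximation errors, as in Bickel and Ritov (1988) and Laurent (1996), and the truncation scheme of Smolyak (1963). Khan and Tamer (2010) discuss slow rates caused by identification on thin sets. The new step is to imitate history-dependent feedback by mixtures of smooth, time-invariant Markov kernels, and to measure the cost of doing so.

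Section 2 gives the model and the lower bounds. Section 3 constructs the estimators, and Section 4 concludes. Proofs are in the Appendix.

## 2 Failure of Root-$N$ Estimation

### 2.1 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, let
$$
Y_{it}=\mathbb 1\{\rho Y_{it-1}+X_{it}'\beta+\alpha_i\ge u_{it}\},\qquad X_{it}\in\mathcal X=[0,1]^d .
$$
Each individual has an unobserved *type* $\omega_i=(\alpha_i,G_i)$, where $G_i$ is a feedback kernel.

Fix $s>0$ and $L>1$, and let $\ell$ be the largest integer below $s$. The Hölder norm $\|\cdot\|_s$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. We also maximize over binary arguments.

**Assumption 2.1 (Sampling and parameter space).** Individuals are i.i.d. The parameter $\theta=(\rho,\beta')'$ lies in a compact set $\Theta\subset\mathbb R^{1+d}$ with nonempty interior.

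**Assumption 2.2 (Logistic errors).** Given $\omega_i$, the past outcomes, and the covariates through period $t$, the error $u_{it}$ is standard logistic.

We write
$$
p_\theta(\tilde y\mid y,x,\alpha)=\frac{\exp\{\tilde y(\rho y+x'\beta+\alpha)\}}{1+\exp(\rho y+x'\beta+\alpha)} .
$$

**Assumption 2.3 (Smooth Markovian feedback).** Given $\omega_i$ and the past, each observed covariate $X_{it}$ other than the first has density $G_i(\cdot\mid X_{it-1},Y_{it-1})$. Moreover, $|\alpha_i|\le L$, $G_i\ge1/L$ and $\|G_i\|_s\le L$.

Types and kernels that satisfy these bounds are *admissible*. We maintain Assumptions 2.1–2.3 and one of the following.

**Assumption 2.4 (Unrestricted initial condition).** The data are $(X_i^{1:T},Y_i^{0:T})$. The joint distribution of $(Y_{i0},X_{i1},\omega_i)$ is otherwise unrestricted.

**Assumption 2.5 (Independent initial condition).** The data are $(X_i^{0:T},Y_i^{0:T})$. The pair $(X_{i0},Y_{i0})$ is independent of $\omega_i$ and has a known density $q$ that is bounded above and away from zero.

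For a coordinate $\vartheta$ of $\theta$, the minimax risk is
$$
R_N(\vartheta)=\inf_{\hat\vartheta}\ \sup\ E|\hat\vartheta-\vartheta| ,
$$
where the supremum is over all $\theta$ and all distributions allowed by the assumptions. Put
$$
r_N(u)=N^{-u/(2u+2d)},\qquad \kappa_T=\min\{\lfloor T/2\rfloor,4\},
$$
so that $r_N(4s)=N^{-2s/(4s+d)}$. Throughout, $N\ge3$. The positive constants $c$ and $C$ may change from line to line and depend only on $(s,d,L,T,\Theta,q)$.

### 2.2 Failure for Any Number of Periods

**Proposition 1.** *Suppose that Assumptions 2.1–2.3 and either Assumption 2.4 or 2.5 hold. For every fixed $T\ge2$ and every coordinate $\vartheta$ of $\theta$,*
$$
R_N(\vartheta)\ge c\,N^{-2s/(4s+d)}(\log N)^{-C}.
$$

We treat both initial conditions together. In the lower bound arguments under Assumption 2.5, relabel periods $0,\dots,T$ as $1,\dots,T+1$. A path then has *transitions* $e_t=(x_t,y_t,x_{t+1})$ for $t=1,\dots,n$, where $n=T-1$ under Assumption 2.4 and $n=T$ under Assumption 2.5. Let $\iota$ collect the variables on which the type distribution may depend. It equals $(y_0,x_1)$ under Assumption 2.4 and is empty under Assumption 2.5.

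The feedback contributes $\prod_tG(e_t)$ to the likelihood, where $G(e_t)=G(x_{t+1}\mid x_t,y_t)$. This product ignores the order of the transitions. When the covariate values are distinct, however, the order can be recovered by matching endpoints. A mixture of Markov kernels can then imitate history-dependent feedback, which can absorb a change in $\theta$. Smoothness limits how well nearby endpoints can be told apart.

To quantify this, consider functions of $\iota$ and of $k$ freely varying triples $(a_l,v_l,b_l)\in\mathcal X\times\{0,1\}\times\mathcal X$, which we call *slots*. Define
$$
\|\Psi\|_*=\inf\Big\{\sum_{m=1}^\infty\|c_m\|_\infty\prod_{l=1}^k\|H_{ml}\|_s\ :\ \Psi=\sum_{m=1}^\infty c_m(\iota)\prod_{l=1}^kH_{ml}(a_l,v_l,b_l)\Big\}.
$$
For a permutation $\sigma$ of $\{1,\dots,k\}$, let $\Psi^\sigma$ be the function of the path obtained by placing $e_{\sigma(l)}$ in slot $l$. The norm $\|\cdot\|_2$ uses Lebesgue measure for covariates and counting measure for outcomes.

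**Definition.** $\Psi$ is an **$(M,\varepsilon)$-selector of length $k$** if $\|\Psi\|_*\le M$ and $\|\Psi^\sigma-\mathbb 1\{\sigma=\mathrm{id}\}\|_2\le\varepsilon$ for every $\sigma$.

**Lemma 1.** *Let $M\ge1$ and $\varepsilon>0$. If there is an $(M,\varepsilon)$-selector of each length $k\le n$, then every coordinate of $\theta$ satisfies*
$$
R_N(\vartheta)\ge c\min\{M^{-1},(\varepsilon\sqrt N)^{-1}\}.
$$

**Lemma 2.** *For each $k\le n$ and each integer $J\ge1$, selectors of length $k$ exist with the following parameters.*

*(a) Under Assumption 2.4 or 2.5: $M=CJ^C2^{2Js}$ and $\varepsilon=CJ^C2^{-Jd/2}$.*

*(b) Under Assumption 2.4, if $k\le3$: $M=C2^{(k-1)Js}$ and $\varepsilon=C2^{-Jd}$.*

*(c) Under Assumption 2.4: $M=C2^{(\lceil k/2\rceil s+2\cdot k!)J}$ and $\varepsilon=C2^{-Jd}$.*

Proposition 1 follows from Lemmas 1 and 2(a) with $2^J\asymp N^{1/(4s+d)}$.

**Remark 2.1.** The proof works near any interior point of $\Theta$ with $\beta\ne0$, and it uses only three values of $\alpha_i$. It relies on the lagged covariate entering the feedback, so it does not cover Assumption 3.1 of Shin (2025).

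### 2.3 Stronger Bounds for Short Panels

**Proposition 2.** *Under Assumptions 2.1–2.4,*
$$
R_N(\rho)\ge
\begin{cases}
c\,r_N(\kappa_Ts), & T=3,4,\\
c\,r_N\big(\kappa_Ts+2(T-1)!\big), & T=5,6,7.
\end{cases}
$$

This follows from Lemmas 1 and 2(b)–(c). Indeed, if $M=C2^{uJ}$ and $\varepsilon=C2^{-Jd}$, the choice $2^J\asymp N^{1/(2u+2d)}$ gives the bound $c\,r_N(u)$.

## 3 Attainable Rates

Let $K_j(z,x)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. Put $D_0=K_0$ and $D_j=K_j-K_{j-1}$. The following standard bounds come from rescaling and Taylor's theorem:
$$
\begin{gathered}
|K_j|,|D_j|\le C2^{jd},\qquad \int\big(|K_j(z,x)|+|D_j(z,x)|\big)dx\le C,\\
\|K_jf-f\|_\infty+\|D_jf\|_\infty\le C2^{-js}\|f\|_s .
\end{gathered}\tag{1}
$$
Both kernels are symmetric. We suppress the index $i$ below.

### 3.1 Unrestricted Initial Condition

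Set $\kappa=\kappa_T$. We compare the following outcome events, whose densities have ratio $e^\rho$ at the indicated ties.

| $\kappa$ | Outcomes | $A$ | $B$ | Ties |
|---|---|---|---|---|
| 1 | $Y^{0:3}$ | 0011 or 1100 | 0101 or 1010 | $x_1=x_2=x_3$ |
| 2 | $Y^{1:4}$ | 0011 | 0101 | $x_2=x_3=x_4$ |
| 3 | $Y^{1:6}$ | 000111 | 011001 | $x_2=x_4=x_6$ |
| 4 | $Y^{1:8}$ | 00001100 | 01001000 | $x_2=x_6,\ x_4=x_8$ |

In the last two rows, the intervening covariates are integrated out. The first row is Shin's comparison. Every row imposes two equalities. In a longer panel, the equalities can be spread over more factors of the likelihood, and the bias becomes a product of $\kappa$ approximation errors.

For $\kappa=1$, define the weight $W=K_J(X_1,X_2)K_J(X_1,X_3)$. For $\kappa\ge2$, define the multilinear forms
$$
\mathcal L_2=f_1(X_3)f_2(X_3),\qquad \mathcal L_3=\int f_1f_2f_3,\qquad \mathcal L_4=\int f_1f_3\int f_2f_4 .
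$$
With $\mathbf j=(j_1,\dots,j_\kappa)$ and $|\mathbf j|=\sum_lj_l$, set
$$
W_{\mathbf j}=\mathcal L_\kappa\big(D_{j_1}(\cdot,X_2),D_{j_2}(\cdot,X_4),\dots,D_{j_\kappa}(\cdot,X_{2\kappa})\big),\qquad W=\sum_{|\mathbf j|\le\kappa J}W_{\mathbf j}.
$$
Take $2^J\asymp N^{1/(2\kappa s+2d)}$. Let $\hat\mu_A$ and $\hat\mu_B$ be the sample means of $W\mathbb 1_A$ and $W\mathbb 1_B$. Let $\hat\rho$ minimize $|\hat\mu_A-e^{\tilde\rho}\hat\mu_B|$ over the values $\tilde\rho$ allowed by $\Theta$.

**Proposition 3.** *Under Assumptions 2.1–2.4, for every $T\ge3$,*
$$
\sup E|\hat\rho-\rho|\le C\,r_N(\kappa_Ts)(\log N)^4 .
$$
*For $T=3$, the logarithmic factor can be omitted.*

**Remark 3.1.** Propositions 1–3 determine the exponent for $T=3$, $T=4$ and $T\ge8$. They do not determine it for $T=5,6,7$. For sufficiently large $s$, they do show that it increases strictly at $T=6$ and at $T=8$. In that case, eight periods are necessary and sufficient to reach $2s/(4s+d)$.

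### 3.2 Independent Initial Condition

Under Assumption 2.5, paths with different starting points can be compared. A path that returns to its initial covariate value can be rotated, so one tie is enough. The proof applies this to Shin's two-period comparison for $\beta$ and to a three-period rotation for $\rho$.

**Proposition 4.** *Under Assumptions 2.1–2.3 and 2.5,*
$$
R_N(\vartheta)\le C\,N^{-2s/(4s+d)}
$$
*for each coordinate of $\beta$ if $T\ge2$, and for $\rho$ if $T\ge3$.*

By Proposition 1, additional periods cannot improve this exponent.

## 4 Conclusion

With a continuous covariate and heterogeneous $s$-smooth Markovian feedback, no fixed panel length permits an exponent larger than $2s/(4s+d)$. Under our boundedness assumptions, state dependence can be estimated with this exponent from eight periods. Three periods suffice if the initial condition is independent of the heterogeneity and has a known density.

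Three questions remain open here: the exact exponent for $T=5,6,7$ under an unrestricted initial condition, the exact logarithmic factors, and whether $\beta$ can be estimated consistently under an unrestricted initial condition.

## Appendix

## A Properties of the Norm

The functions with finite $\|\cdot\|_*$ form a Banach space, since an absolutely summable series of representations is again a representation. We use three further facts.

**(N1)** We have $\|\Psi\|_\infty\le\|\Psi\|_*$ and $\|\Psi_1\Psi_2\|_*\le C\|\Psi_1\|_*\|\Psi_2\|_*$. Integrating over $b_k$ does not increase the norm. These follow term by term from the same properties of $\|\cdot\|_s$.

**(N2)** A function that is $C^\infty$ in its covariate arguments on a fixed neighborhood of its domain has finite norm, bounded in terms of finitely many derivatives.

To see this, multiply by a smooth cutoff and apply Fourier inversion. Each exponential is a product of a function of $\iota$ and one function per slot. A slot factor with frequency $\xi$ has Hölder norm at most $C(1+|\xi|)^s$. The Fourier integral therefore converges absolutely in $\|\cdot\|_*$. Passing to real and imaginary parts changes only the constant.

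**(N3)** Consider a product of a fixed number of factors $\psi_m(\lambda_m(z_m-\tilde z_m))$. Here each $\psi_m$ is a fixed Schwartz function, $0<\lambda_m\le2^{j_m}$ with $j_m\ge0$, and $z_m,\tilde z_m$ are covariate arguments from the slots or from $\iota$. Let $j_l^*$ be the largest $j_m$ among the factors involving slot $l$, or zero if there are none. Then the product has norm at most $C2^{s\sum_lj_l^*}$.

To see this, apply Fourier inversion to each $\psi_m$. The exponential in slot $l$ has Hölder norm at most $C2^{sj_l^*}(1+\sum_m|\xi_m|)^s$, and the Fourier transforms decay faster than any polynomial.

## B Proofs of Lemmas and Propositions

### Proof of Lemma 1

Take the initial condition to be uniform. Under Assumption 2.5, replacing the uniform density by $q$ changes the $\chi^2$ bound below by at most a constant factor.

Define
$$
\Lambda^t_{\theta,\alpha}=\prod_{r=1}^tp_\theta(y_r\mid y_{r-1},x_r,\alpha),\qquad f^t_{\theta,\omega}=\Lambda^t_{\theta,\alpha}\prod_{r<t}G(e_r),
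$$
where the factor $r=1$ in $\Lambda^t_{\theta,\alpha}$ is replaced by $1/2$ under Assumption 2.5. Then $f_{\theta,\omega}=f^{n+1}_{\theta,\omega}$ is the density of the path given $(\iota,\omega)$, and $f_{\theta,\omega}\ge c$.

Fix an interior point $\theta_0$ of $\Theta$ with $\beta_0\ne0$. Obtain $\theta_1$ by adding a small $\delta>0$ to the coordinate $\vartheta$.

Call a function of $(\iota,e_1,\dots,e_k)$ *regular of length $k$* if it equals $\Phi^{\mathrm{id}}$ for some $\Phi$ with $\|\Phi\|_*\le C$. Call it *centered* if, in addition, its integral over $x_{k+1}$ vanishes. By (N1) and (N2), regularity is preserved by sums, products, multiplication by fixed smooth functions, and integration over $x_{k+1}$. All constants below are uniform in $\delta$ and in the admissible type.

**Step 1: Replacing the change in $\theta$ by history-dependent feedback.**

Fix an admissible $\omega$ and put $h_t=(f^t_{\theta_1,\omega}-f^t_{\theta_0,\omega})/\delta$. Then
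$$
\sum_{y_{t+1}}\int h_{t+1}\,dx_{t+1}=h_t .
$$
For each value of $y_{t+1}$, the function $h_{t+1}$ is regular of length $t$. This is because it is $\prod_{r\le t}G(e_r)$ times a difference quotient whose derivatives are uniformly bounded.

We construct regular functions $\Gamma_t^\alpha$ of length $t-1$, for $\alpha\in\{-1,0,1\}$, such that
$$
\sum_\alpha\Lambda^t_{\theta_0,\alpha}\Gamma^\alpha_t=h_t,\qquad \int\Gamma^\alpha_{t+1}\,dx_{t+1}=\Gamma_t^\alpha,\qquad \sum_\alpha\Gamma_1^\alpha=0. \tag{2}
$$

For a fixed lagged outcome $y$, let $P(x)$ be the $2\times3$ matrix with entries $p_{\theta_0}(\tilde y\mid y,x,\alpha)$. It has rank two, and its columns sum to one. Put $P^+=P'(PP')^{-1}$. Then $\Pi=I-P^+P$ is the orthogonal projection onto the kernel of $P$.

Writing $p_\alpha=p_{\theta_0}(1\mid y,x,\alpha)$, this kernel is spanned by
$$
(p_1-p_0,\ p_{-1}-p_1,\ p_0-p_{-1})'\in\mathbf 1^\perp .
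$$
The ratio of the first coordinate to the last is $(e+e^u)/(1+e^{u+1})$, where $u=\rho_0y+x'\beta_0$. This is strictly decreasing in $u$. Since $\beta_0\neq0$, the kernels span $\mathbf 1^\perp$ as $x$ varies. Hence $\bar\Pi=\int\Pi(x)dx$ is invertible on $\mathbf 1^\perp$.

View $h_t$ as a vector indexed by $y_t$. Set $\Gamma_1=P^+h_1$ under Assumption 2.4, and $\Gamma_1=0$ under Assumption 2.5. The first and third conditions in (2) then hold at $t=1$.

Given $\Gamma_t$, fix the history through $y_t$ and put $w=(\Lambda^t_{\theta_0,\alpha}\Gamma_t^\alpha)_\alpha$. With $y=y_t$ and $x=x_{t+1}$, define
$$
g=P^+h_{t+1}+\Pi\,\bar\Pi^{-1}\Big(w-\int P^+h_{t+1}\,dx\Big).
$$
The vector in parentheses lies in $\mathbf 1^\perp$. Indeed, $\mathbf 1'P^+=\mathbf 1'PP^+=\mathbf 1'$, so both of its terms have coordinate sum $h_t$. It follows that $Pg=h_{t+1}$ and $\int g\,dx=w$. Thus $\Gamma^\alpha_{t+1}=g_\alpha/\Lambda^t_{\theta_0,\alpha}$ satisfies (2). It is regular because $P^+$, $\Pi$ and $1/\Lambda^t_{\theta_0,\alpha}$ are smooth.

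**Step 2: Replacing history-dependent feedback by Markov kernels.**

*Claim.* For every centered $\gamma$ of length $k\in\{1,\dots,n\}$, there are countably many admissible kernels $G$ and weights $\nu(G\mid\iota)$ such that
$$
\sum_G\sup_\iota|\nu(G\mid\iota)|\le CM,\qquad \sum_G\nu(G\mid\iota)=0,\qquad \Big\|\gamma-\sum_G\nu(G\mid\iota)\prod_{t=1}^nG(e_t)\Big\|_2\le C\varepsilon .
$$

We use downward induction on $k$. Fix $n+1$ disjoint closed cubes in $\mathcal X$. Any points $x_1,\dots,x_k$ miss at least one of them. By a smooth partition of unity in $(x_1,\dots,x_k)$, we may therefore assume that $\gamma$ vanishes whenever one of these points lies in a given cube $U^+$.

Choose a smaller closed cube $U$ in the interior of $U^+$ and a smooth density $\zeta$ supported in $U$. Choose also a smooth function $\chi$ that is zero on $U$ and one outside $U^+$. We have
$$
\gamma-\gamma\prod_{t=k+2}^{n+1}\zeta(x_t)=\sum_{r=k+1}^n\gamma\Big(\prod_{t=k+2}^r\zeta(x_t)\Big)\big(1-\zeta(x_{r+1})\big).
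$$
Each summand is centered of length $r>k$, and the sum is empty when $k=n$. So it suffices to approximate $\gamma\prod_{t=k+2}^{n+1}\zeta(x_t)$.

Write $\gamma=\Phi^{\mathrm{id}}$ with $\|\Phi\|_*\le C$, and put $\tilde\Phi=\Phi\prod_l\chi(a_l)$. Then $\tilde\Phi^{\mathrm{id}}=\gamma$ as well. Let $\Psi$ be the selector of length $k$. By (N1),
$$
\tilde\Phi\Psi=\sum_mc_m(\iota)\prod_{l=1}^kH_{ml},\qquad \sum_m\|c_m\|_\infty\le CM,\qquad\|H_{ml}\|_s\le1,
$$
where every $H_{ml}(a,v,b)$ vanishes for $a\in U$. Define
$$
H^\circ_{ml}(a,v,b)=
\begin{cases}
H_{ml}(a,v,b)-\zeta(b)\int H_{ml}(a,v,z)\,dz,& l\le k,\\
\zeta(b),& k<l\le n.
\end{cases}
$$
Summing over the permutations $\sigma$ of $\{1,\dots,n\}$, put
$$
\Xi=\frac1{(n-k)!}\sum_mc_m(\iota)\sum_\sigma\prod_{l=1}^nH^\circ_{ml}(e_{\sigma(l)}).
$$

Suppose that transition $t$ contributes a factor $\zeta(x_{t+1})$ and that transition $t+1$ occupies a slot $l\le k$. The product is then zero, because the first factor requires $x_{t+1}\in U$ and the second vanishes there. Consequently, the first $k$ transitions must occupy the first $k$ slots, and the subtracted term in $H_{ml}^\circ$ matters only at transition $k$. Therefore
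$$
\Xi=\Big(\prod_{t=k+2}^{n+1}\zeta(x_t)\Big)\ \mathcal C\Big[\sum_{\sigma}\tilde\Phi^\sigma\Psi^\sigma\Big],\qquad \mathcal Cf=f-\zeta(x_{k+1})\int f\,dx_{k+1},
$$
where $\sigma$ now permutes $\{1,\dots,k\}$. The sum in brackets is within $C\varepsilon$ of $\gamma$ in $L^2$. The operator $\mathcal C$ is bounded on $L^2$ and $\mathcal C\gamma=\gamma$. Hence $\Xi$ has the required accuracy.

It remains to write $\Xi$ as a signed mixture. Each $H^\circ_{ml}$ has a constant integral $\lambda_l\in\{0,1\}$ over $b$. For a small fixed $\eta>0$, the kernel $1+\eta(H^\circ_{ml}-\lambda_l)$ is admissible. So $H^\circ_{ml}$ is a linear combination, with bounded coefficients, of this kernel and the uniform kernel.

For admissible $G_1,\dots,G_n$, inclusion–exclusion gives
$$
\sum_\sigma\prod_lG_l(e_{\sigma(l)})=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}(-1)^{n-|I|}|I|^n\prod_{t=1}^n\bar G_I(e_t),\qquad \bar G_I=\frac1{|I|}\sum_{l\in I}G_l .
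$$
Each $\bar G_I$ is admissible by convexity. By multilinearity, $\Xi$ is a signed mixture that satisfies the first bound in the claim.

Finally, integrate successively over $x_{n+1},\dots,x_2$ with the outcomes held fixed. Each $\prod_tG(e_t)$ integrates to one, while $\Xi$ integrates to zero because $\lambda_1=0$. So the weights sum to zero, and the claim is proved.

Apply the claim to every increment $\Gamma^\alpha_{k+1}-\Gamma^\alpha_k$, and put weight $\Gamma_1^\alpha(\iota)$ on the type with fixed effect $\alpha$ and uniform kernel. By (2), we obtain weights $\nu_\omega(\tilde\omega\mid\iota)$ on countably many admissible types. They sum to zero and satisfy
$$
\sum_{\tilde\omega}\sup_\iota|\nu_\omega(\tilde\omega\mid\iota)|\le C_0M,\qquad
\Big\|f_{\theta_1,\omega}-f_{\theta_0,\omega}-\delta\sum_{\tilde\omega}\nu_\omega(\tilde\omega\mid\iota)f_{\theta_0,\tilde\omega}\Big\|_2\le C\delta\varepsilon, \tag{3}
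$$
with constants that do not depend on $\omega$.

**Step 3: Replacing signed weights by probabilities.**

Put $V(\omega,\tilde\omega)=\sup_\iota|\nu_\omega(\tilde\omega\mid\iota)|$ and suppose that $\delta C_0M\le1/2$. Starting from any admissible $\omega_0$, define
$$
\pi_1\ \propto\ \sum_{j\ge0}\delta^jV^j(\omega_0,\cdot).
$$
The series has countable support and total mass between one and two, so we can normalize $\pi_1$ to be a probability distribution. By construction, $\pi_1\ge\delta\pi_1V$. Hence
$$
\pi_0(\tilde\omega\mid\iota)=\pi_1(\tilde\omega)+\delta\sum_\omega\pi_1(\omega)\nu_\omega(\tilde\omega\mid\iota)
$$
is nonnegative, and it sums to one. Under Assumption 2.5, $\iota$ is empty, so both type distributions are independent of the initial condition.

Average (3) over $\pi_1$. The densities generated by $(\theta_1,\pi_1)$ and $(\theta_0,\pi_0)$ differ by at most $C\delta\varepsilon$ in $L^2$. Both are bounded below, so their $\chi^2$ divergence is at most $C\delta^2\varepsilon^2$.

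Take $\delta=c\min\{M^{-1},(\varepsilon\sqrt N)^{-1}\}$ with $c$ small. The Kullback–Leibler divergence between the two $N$-sample distributions is then at most one. Every test between them has maximal error probability at least $1/(4e)$ (Tsybakov, 2009, Theorem 2.2). Thus $R_N(\vartheta)\ge\delta/(8e)$. ∎

### Proof of Lemma 2

For $k=1$, take $\Psi=1$. For $k\ge2$, fix a smooth even function $\phi:\mathbb R^d\to[0,1]$ that equals one for $|u|_\infty\le1$ and zero for $|u|_\infty\ge2$. Given $\sigma$, let $l_t=\sigma^{-1}(t)$ be the slot that holds transition $t$.

**(a)** Put $\Delta(u)=\phi(u)-\phi(2u)$. Then $0\le\Delta\le1$, $\Delta(0)=0$, and $\sum_{j\ge0}\Delta(2^ju)=1$ for $0<|u|_\infty\le1$. For an array $\mathbf j=(j_{lm})_{1\le l<m\le k}$ of nonnegative integers, define
$$
\Psi_{\mathbf j}=\prod_{l<m}\Delta\big(2^{j_{lm}}(b_m-a_l)\big),\qquad
j^a=\sum_{l<k}\max_{m>l}j_{lm},\qquad j^b=\sum_{m>1}\max_{l<m}j_{lm}.
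$$
Let $\Psi$ be the sum of the $\Psi_{\mathbf j}$ with $\max(j^a,j^b)\le J$. By (N3), $\|\Psi_{\mathbf j}\|_*\le C2^{s(j^a+j^b)}$. There are at most $(J+1)^{k^2}$ terms, which gives the stated $M$.

If $\sigma\ne\mathrm{id}$, then $l_t>l_{t+1}$ for some $t$. Since $b_{l_t}=x_{t+1}=a_{l_{t+1}}$, every term contains the factor $\Delta(0)$. Hence $\Psi^\sigma=0$.

If $\sigma=\mathrm{id}$, then $b_m-a_l=x_{m+1}-x_l$, and the sum over all arrays equals one almost everywhere. To bound $\int\Psi^{\mathrm{id}}_{\mathbf j}$, keep for each $m$ only a factor with the largest $j_{lm}$, and integrate in the order $x_{k+1},x_k,\dots$. This gives $C2^{-dj^b}$. Keeping one such factor for each $l$ and integrating in the order $x_1,x_2,\dots$ gives $C2^{-dj^a}$. Since $0\le\Psi^{\mathrm{id}}\le1$,
$$
\|1-\Psi^{\mathrm{id}}\|_2^2\le C\sum_{u>J}(u+1)^{k^2}2^{-du}\le CJ^{k^2}2^{-Jd}.
$$

**(b)** Write $[z,\tilde z]=\phi(2^J(z-\tilde z))$, and abbreviate $[x_t,x_r]$ by $[tr]$. A product of brackets for two distinct pairs of periods is supported on a set of measure at most $C2^{-2Jd}$. Its $L^2$ norm is therefore at most $C2^{-Jd}$.

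For $k=2$, take
$$
\Psi=[x_1,a_1]-[x_1,a_2][a_2,b_2].
$$
This equals $1-[12][23]$ in the natural order and zero in the reverse order.

For $k=3$, take $\Psi=\Psi_1-\Psi_2-\Psi_3$, where
$$
\Psi_1=[x_1,a_1][b_1,a_2],\quad \Psi_2=[a_3,b_3][x_1,a_3][b_3,a_1],\quad \Psi_3=[a_3,b_3][x_1,a_1][b_1,a_3].
$$
The six orders give the following values.

| $l_1l_2l_3$ | $\Psi_1^\sigma$ | $\Psi_2^\sigma$ | $\Psi_3^\sigma$ |
|---|---|---|---|
| 123 | $1$ | $[34][13][14]$ | $[34][23]$ |
| 132 | $[23]$ | $[23][12][13]$ | $[23]$ |
| 312 | $[12]$ | $[12]$ | $[12]^2[13]$ |
| 213 | $[12][13]$ | $[34][13][24]$ | $[34][12]$ |
| 231 | $[13][14]$ | $[23][12]$ | $[23][13][24]$ |
| 321 | $[13][24]$ | $[12][23]$ | $[12][13][14]$ |

The single brackets cancel, and every other nonconstant entry involves at least two distinct pairs. For both $k=2$ and $k=3$, each term of $\Psi$ involves only $k-1$ slots. So (N3) gives the stated $M$.

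**(c)** Put $l_0=0$ and $b_0=x_1$. For $\sigma\neq\mathrm{id}$, the polynomial
$$
Q_\sigma=\sum_{t=1}^k|b_{l_{t-1}}-a_{l_t}|^2
$$
vanishes in the order $\sigma$. In the natural order, it equals $\sum_t|x_{l_{t-1}+1}-x_{l_t}|^2$.

This last sum involves at least two distinct pairs of periods. If $t$ is the first index with $l_t\ne t$, then $l_t>t$, and one pair is $\{t,l_t\}$. Since the value $t$ appears later in the sequence, there is $r>t$ with $l_{r-1}\ge l_t>l_r$. The pair $\{l_r,l_{r-1}+1\}$ differs from the first because its larger element exceeds $l_t$.

In the natural order, $x_1$ can be read from $\iota$, and $x_2,\dots,x_{k+1}$ can be read from the $\lceil k/2\rceil$ slots $k,k-2,\dots$. Let $\tilde Q_\sigma$ be $Q_\sigma^{\mathrm{id}}$ written in these variables, and set
$$
\Psi=\prod_{\sigma\ne\mathrm{id}}\Big(Q_\sigma\int_0^{4^J}e^{-\tau\tilde Q_\sigma}d\tau\Big).
$$
Apply (N2) to the polynomials and (N3) to the Gaussian factors. This gives $\|\Psi\|_*\le C4^{J\cdot k!}2^{\lceil k/2\rceil Js}$.

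The function $\Psi$ vanishes in every order other than the natural one, where it equals $\prod_\sigma\{1-\exp(-4^JQ^{\mathrm{id}}_\sigma)\}$. Because of the two distinct pairs, each exponential has $L^2$ norm at most $C2^{-Jd}$. ∎

### Proof of Proposition 3

Let $\mu_A$ and $\mu_B$ be the path densities of $A$ and $B$ evaluated at the ties in Section 3.1, integrated over the free covariates, and averaged over the type and the initial condition. Both are at least $c$.

*The ratio.* Fix the type and the initial condition, and suppress $\theta$ and $\alpha$. We use the identity
$$
p(0\mid0,z)\,p(1\mid1,z)=e^\rho\,p(1\mid0,z)\,p(0\mid1,z). \tag{4}
$$
For $\kappa=1,2$, let $z$ be the tied value. Both paths contain $G(z\mid z,0)G(z\mid z,1)$, and their remaining factors differ only as in (4).

For $\kappa=3,4$, integrating out an odd-period covariate produces a factor
$$
S_{y\tilde y}(z,w)=\int G(x\mid z,y)\,p(\tilde y\mid y,x)\,G(w\mid x,\tilde y)\,dx .
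$$
For $\kappa=3$, both paths contain $S_{00}(z,z)S_{11}(z,z)p(1\mid0,z)$. For $\kappa=4$, with $x_2=x_6=z$ and $x_4=x_8=w$, both contain $S_{00}(z,w)S_{01}(w,z)S_{10}(z,w)p(0\mid0,w)^2$. In each case, the paths also share $p(0\mid y_0,x_1)G(z\mid x_1,0)$. The remaining factors are $p(0\mid0,z)p(1\mid1,z)$ for $A$ and $p(1\mid0,z)p(0\mid1,z)$ for $B$. Hence $\mu_A=e^\rho\mu_B$ for every $\kappa$.

By the definition of $\hat\rho$ and the compactness of $\Theta$,
$$
|\hat\rho-\rho|\le C|\mu_A-e^{\hat\rho}\mu_B|\le C\big(|\hat\mu_A-\mu_A|+|\hat\mu_B-\mu_B|\big). \tag{5}
$$

*The case $\kappa=1$.* Given the type and the initial condition, the path density has Hölder norm at most $C$ in $(x_2,x_3)$. The product kernel $W$ reproduces its Taylor polynomial at $(x_1,x_1)$, so the bias is at most $C2^{-Js}$. By (1), $EW^2\le C2^{2Jd}$.

*The case $\kappa\ge2$.* Each feedback factor involves exactly one even-period covariate. Fix the type, the initial condition, the outcomes and the odd-period covariates. The density through period $2\kappa$ then has the form $\prod_{l=1}^\kappa f_l(x_{2l})$ with $\|f_l\|_s\le C$.

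Integrating $W_{\mathbf j}$ against this density gives $\mathcal L_\kappa(D_{j_1}f_1,\dots,D_{j_\kappa}f_\kappa)$, which is at most $C2^{-s|\mathbf j|}$ in absolute value. The sum over all $\mathbf j$ is $\mathcal L_\kappa(f_1,\dots,f_\kappa)$, and this integrates to $\mu_A$ or $\mu_B$. The bias is therefore at most
$$
C\sum_{|\mathbf j|>\kappa J}2^{-s|\mathbf j|}\le CJ^32^{-\kappa Js}.
$$

For the variance, (1) gives $E|W_{\mathbf j}|\le C$. In each integral in $\mathcal L_\kappa$, integrate the factor with the largest index and bound the others by their suprema. This gives $|W_{\mathbf j}|\le C2^{du}$, where
$$
u=\begin{cases}j_1+j_2,&\kappa=2,\\ |\mathbf j|-\max_lj_l,&\kappa=3,\\ \min(j_1,j_3)+\min(j_2,j_4),&\kappa=4.\end{cases}
$$
In each case, $u\le2|\mathbf j|/\kappa\le2J$. Thus $EW_{\mathbf j}^2\le C2^{2Jd}$, and $(EW^2)^{1/2}\le CJ^42^{Jd}$.

By (5), the risk is at most $CJ^4(2^{-\kappa Js}+2^{Jd}N^{-1/2})$, without the factor $J^4$ when $\kappa=1$. The choice of $J$ gives the result. ∎

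### Proof of Proposition 4

We use the original period labels and take $2^J\asymp N^{1/(4s+d)}$. For $m\in\{2,3\}$ and an outcome sequence $y=y^{0:m}$, let $\bar f_y(x_0,\dots,x_{m-1})$ be the path density given $(x_0,y_0)$, evaluated at $x_m=x_0$. For a function $h$ of $(x_0,\dots,x_{m-1})$, estimate $\int h\bar f_y$ by the sample mean of
$$
\frac{K_J(X_0,X_m)}{q(X_0,Y_0)}\,h(X^{0:m-1})\,\mathbb 1\{Y^{0:m}=y\}. \tag{6}
$$

Fix the type and the intermediate covariates. Since $m\ge2$, the product of $h$ and the path density has the form $g_0(x_0)g_1(x_m)$, with $\|g_0\|_s\le C\|h\|_s$ and $\|g_1\|_s\le C$. Because $K_J$ is an orthogonal projection,
$$
\Big|\int g_0\,K_Jg_1-\int g_0g_1\Big|=\Big|\int(g_0-K_Jg_0)(g_1-K_Jg_1)\Big|\le C2^{-2Js}\|h\|_s .
$$
The second moment of (6) is at most $C2^{Jd}\|h\|_\infty^2$. The expected absolute error is therefore at most $C\|h\|_s\,r_N(4s)$.

Below, $h$ is the exponential of a linear function with coefficient $\tilde\beta$, or its derivative in $\tilde\beta$. The coefficient ranges over a fixed closed ball containing all slopes allowed by $\Theta$. Expand the exponential in a power series and apply the preceding bound term by term. Monomials of degree $l$ have Hölder norm at most $C^l$, and the coefficients carry the factor $1/l!$. Hence the expected supremum of the error over $\tilde\beta$ is also at most $Cr_N(4s)$.

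*The slope.* Take $y=110$. Since the type is independent of the initial condition,
$$
\bar f_{110}(x,z)=E\big[G(z\mid x,1)\,p(1\mid1,z)\,G(x\mid z,1)\,p(0\mid1,x)\big]=e^{(z-x)'\beta}\bar f_{110}(z,x).
$$
Thus $e^{(x-z)'\beta/2}\bar f_{110}(x,z)$ is symmetric in $(x,z)$. It follows that
$$
Q(\tilde\beta)=\iint e^{(x-z)'\tilde\beta/2}\bar f_{110}(x,z)\,dx\,dz
$$
satisfies $\nabla Q(\beta)=0$. Since $\bar f_{110}\ge c$, the Hessian of $Q$ is at least $cI$ on the ball. Estimate $\nabla Q$ by (6), and let $\hat\beta$ minimize $|\nabla\hat Q|$ over the ball. Then
$$
c|\hat\beta-\beta|\le|\nabla Q(\hat\beta)|\le2\sup|\nabla\hat Q-\nabla Q|,
$$
which gives the bound for $\beta$.

*State dependence.* Compare the following paths.
$$
\begin{array}{ccccc}
&(X_0,Y_0)&(X_1,Y_1)&(X_2,Y_2)&(X_3,Y_3)\\\hline
A:&(x,0)&(z,0)&(w,1)&(x,1)\\
B:&(z,0)&(w,1)&(x,0)&(z,1)
\end{array}
$$
They have the same feedback factors. For every type, the ratio of their densities is
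$$
\frac{p(0\mid0,z)\,p(1\mid1,x)}{p(1\mid0,z)\,p(0\mid1,x)}=e^{\rho+(x-z)'\beta}.
$$
Integrating over $(x,z,w)$ gives
$$
\int e^{-x_0'\beta}\bar f_{0011}=e^\rho\int e^{-x_0'\beta}\bar f_{0101}.
$$
Both integrals are bounded below and are Lipschitz in the slope appearing in the weight. Estimate them by (6) with $h=e^{-x_0'\hat\beta}$. By the uniform error bound and the bound for $\hat\beta$, each estimate has expected error at most $Cr_N(4s)$. The argument in (5) then gives the bound for $\rho$. ∎
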